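# Sparsity Penalties for Combinatorial Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse combinatorial autoencoder (SCA) regularizes $n$ hidden neurons through the mean activations of all $\binom nk$ products of $k$ of them. To sum over this exponentially large layer, the SCA gives up the usual sparsity penalties and requires a polynomial. We ask which penalties the layer can afford, and obtain two classifications. For evaluation to high precision, the restriction is necessary: under the exponential time hypothesis (ETH), no other continuous penalty admits a polynomial-time algorithm. For evaluation to small relative error, the answer depends on one number, the *order* of the penalty at its target activation. Every efficiently computable single-target penalty of finite order has a fully polynomial approximation scheme. Under a circuit form of ETH, no penalty of infinite order has one. The algorithm selects a weighted sample of product neurons using only the batch and a sample size. For the KL penalty, the sample is nearly linear in the batch size and also gives unbiased gradients. In contrast, penalizing only the neurons that exceed their target is NP-hard to approximate within any factor.

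## 1 Introduction

Sparse autoencoders penalize each hidden neuron whose mean activation strays from a target $\rho$. Common penalties are the Bernoulli KL divergence [2], the distance $|x-\rho|$, and one-sided losses that charge only for excess activity [3]. Narayan and Abbeel [1] introduced the SCA, which places the penalty on all $k$-wise products of the hidden neurons, and used it to initialize wide autoencoders. They showed that a polynomial penalty can be summed over this layer in time polynomial in $k$, and gave a faster estimator with additive error. The autoencoders being initialized use the KL and $\ell_1$ penalties, however. This leaves open whether the polynomial substitute is needed.

The closest results concern total variation distance, because the mean activations of the product layer have the form of a mixture of product distributions. Exact computation of that distance is #P-complete already for two product distributions [4]. Feng et al. [5] approximate it for mixtures with a constant number of components. Bhattacharyya, Cormode, Fu and Meel [6] recently allowed arbitrarily many components, by adding one coordinate at a time and shrinking the domain with Lewis-weight sampling. With a counter for the size of the subset, their method handles the $\ell_1$ penalty, so that case is theirs. Their guarantee concerns sums of absolute values. We know of no earlier classification of the functions that can be summed, although zero-one laws for data streams [7] answer an analogous question in another model.

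**Contributions.** We show that (1) polynomials are the only continuous penalties that can be evaluated to high precision in polynomial time, and that the exponent of the exact algorithm in [1] is optimal (Theorem 1); (2) every single-target penalty of finite order $p$ can be approximated to relative error on $m$ examples, with cost $m^{p/2+O(1)}$ in $m$ (Theorems 2 and 3); and (3) infinite order rules out approximation, while finite order forces an exponent linear in $p$ (Theorem 4). The lower bounds are conditional on hypotheses stated in Section 2.

Our algorithm follows the coordinate-by-coordinate scheme of [6], with a different shrinking step that serves all these penalties. The step computes leverage scores within random groups, an idea used for matrix approximation [8] and robust regression [9]. The lower bounds use small-error polynomials for AND [10, 11] and randomized gap amplification [12]. Chebyshev polynomials were used earlier to create gaps for inner-product search [13]. We begin by reviewing the SCA.

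## 2 Sparse Combinatorial Autoencoders

Let $z_{ji}$ be the activation of hidden neuron $i\in[n]$ on example $j\in[m]$. The SCA has one auxiliary neuron for each of the $H=\binom nk$ sets $S\subseteq[n]$ of size $k$. Its mean activations and sparsity term are

$$
\mu_S=\frac1m\sum_{j=1}^m\prod_{i\in S}z_{ji},\qquad J_f(Z)=\frac1H\sum_{|S|=k}f(\mu_S).
$$

We fix $f:(0,1)\to\mathbb R$. The input consists of $k$ and a matrix $Z\in[0,1]^{m\times n}$ whose entries are multiples of $2^{-b}$. We assume that every $\mu_S$ lies in $(0,1)$, as it does for sigmoid neurons. Since $k$ is part of the input, $H$ can be exponential in the input size.

*High-precision evaluation* means computing $J_f$ to within $2^{-\ell}$, with $\ell$ counted in the input size. For $f\ge0$, a *fully polynomial randomized approximation scheme* (FPRAS) returns $(1\pm\epsilon)J_f$ with probability at least $3/4$, in time polynomial in $m,n,b,1/\epsilon$. Sampling neurons uniformly does not give an FPRAS, since a single neuron can carry almost the whole penalty.

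**Hypotheses.** We use the following.

- *ETH* [14]: for some constants $c,\delta>0$, no randomized algorithm decides 3-CNF satisfiability with $N$ variables and at most $cN$ clauses in time $O(2^{\delta N})$. We take $c$ to be an integer.
- *Gap-ETH* [15]: for some $\theta>0$, the same holds under the promise that the formula is either satisfiable or has at least a $\theta$ fraction of its clauses violated by every assignment.
- *Strong ETH*, through this consequence [16]: given $D\ge2$ families of $R$ subsets of $[n]$, deciding whether some choice of one set per family has empty intersection cannot be done in time $R^{D-\delta}\operatorname{poly}(n)$ for any $\delta>0$.

The *circuit forms* of ETH and Gap-ETH assert that the respective problems need Boolean circuits of size $2^{\delta N}$ for all large $N$. Only Theorem 4 uses these stronger forms. They let us handle penalties that misbehave along an arbitrary, very sparse sequence of scales.

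## 3 High-Precision Evaluation

Let $z_j$ denote row $j$ of $Z$, let $\odot$ be the entrywise product, and let $e_k$ be the $k$th elementary symmetric polynomial. The identity

$$
\sum_S\mu_S^d=m^{-d}\sum_{j_1,\dots,j_d}e_k(z_{j_1}\odot\cdots\odot z_{j_d})
$$

evaluates a polynomial penalty of degree $D$ in $m^D\operatorname{poly}(n)$ operations [1]. Neither the class of penalties nor the exponent can be improved.

**Theorem 1.** *(a) Under ETH, if $f$ is continuous and is not a polynomial, then $J_f$ has no polynomial-time high-precision algorithm.*

*(b) Under Strong ETH, if $f$ is a rational polynomial of degree $D\ge2$, then no high-precision algorithm runs in time $m^{D-\delta}\operatorname{poly}(n,b,\ell)$ with $\delta>0$.*

*Proof.* (a) Fix an integer $d$, and write $\Delta_hf(x)=f(x+h)-f(x)$. There are positive rationals $x_0,h_0$ with $x_0+dh_0<1$ and $a:=|\Delta^d_{h_0}f(x_0)|>0$. Otherwise $f$ would agree with a polynomial of degree less than $d$ on every rational grid. Refining grids and using continuity would then make $f$ a polynomial.

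Let $m$ be a multiple of the denominators of $x_0$ and $h_0$. Telescoping writes $\Delta^d_{h_0}f(x_0)$ as a sum of $(h_0m)^d$ differences of step $1/m$. Hence some integer $e$ with $x_0m\le e\le(x_0+dh_0)m$ satisfies

$$
|\Delta^d_{1/m}f(e/m)|\ge a\,m^{-d}. \tag{1}
$$

Take a formula as in ETH, in which every variable occurs. Use one hidden neuron per literal, so that $n=2N$, and put $k=N$. Split the clauses into $d$ groups of at most $\lceil cN/d\rceil$. For each group and each assignment to its variables that satisfies it, create a row that is $0$ on the literals falsified by the assignment and $1$ elsewhere. There are $R\le d\,8^{\lceil cN/d\rceil}$ rows. Let $T_l(S)$ be the sum of $\prod_{i\in S}z_i$ over the rows $z$ of group $l$.

Suppose $T_l(S)\ge1$ for every $l$. Then $S$ contains at most one literal of each variable. Since $|S|=N$, it is an assignment. This assignment satisfies the formula, and every $T_l(S)$ equals $1$. Conversely, every satisfying assignment has this property.

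Choose $m=O(R)$ so that $(x_0+dh_0)m+R<m$. For $I\subseteq[d]$, form $Z_I$ from the rows of the groups in $I$, $e$ rows of ones, and enough rows of zeros to make $m$ rows. Its mean activations are $(e+\sum_{l\in I}T_l(S))/m\in(0,1)$. In an alternating sum over $I$, the contribution of $S$ cancels whenever some $T_l(S)$ is zero. Therefore

$$
H\sum_{I\subseteq[d]}(-1)^{d-|I|}J_f(Z_I)=\Delta^d_{1/m}f(e/m)\cdot\#\{\text{satisfying assignments}\}. \tag{2}
$$

Try every $e$ in the stated range. By (1), precision $\ell=O(N)$ decides whether (2) is nonzero for some $e$. A polynomial-time evaluator thus decides satisfiability in time $2^{O(N/d)}$, where the constant in the exponent does not depend on $d$. Large $d$ contradicts ETH.

(b) Let group $l$ consist of the indicator vectors of the $l$th family, and take $d=D$, $e=1$ and $m=DR+2$. If $\alpha_D$ is the leading coefficient of $f$, the left side of (2) equals

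$$
\frac{D!\,\alpha_D}{m^D}\sum_S\prod_lT_l(S)=\frac{D!\,\alpha_D}{m^D}\sum_{A_1,\dots,A_D}\binom{|A_1\cap\dots\cap A_D|}{k},
$$

where $A_l$ ranges over the $l$th family. Precision $O(n+\log m)$ recovers the last sum for each $1\le k\le n$, and for $k=0$ it is $R^D$. Adding these sums with signs $(-1)^k$ counts the choices with empty intersection. ∎

## 4 Neuron Sampling

For relative error, we replace the auxiliary layer by a small weighted sample. In this section $Z$ may be any rational matrix, so soft-rectified activations are covered too.

Put $r=m+1$. For a prefix $A\subseteq[i]$ and a suffix $B\subseteq\{i+1,\dots,n\}$,

$$
\mu_{A\cup B}-\rho=\langle a_A,y_B\rangle,\qquad
a_A=\Big(1,\big(\textstyle\prod_{l\in A}z_{jl}\big)_j\Big),\quad
y_B=\Big(-\rho,\big(\tfrac1m\textstyle\prod_{l\in B}z_{jl}\big)_j\Big). \tag{3}
$$

The *leverage scores* $\tau_A$ of a group of prefixes are the diagonal entries of the orthogonal projection onto the column space of the matrix with rows $a_A$. They sum to at most $r$. Every vector $u$ in that column space satisfies $u_A^2\le\tau_A\|u\|^2$.

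The sampler takes a capacity $K\ge4r$. It maintains weighted prefixes $(A,w)$, starting from $(\emptyset,1)$. A *class* consists of all current prefixes with a given size and a given weight. For $i=1,\dots,n$, it performs two steps.

1. **Branch.** Replace each $(A,w)$ by $(A,w)$ and $(A\cup\{i\},w)$. Discard prefixes that cannot be completed to a $k$-set using $\{i+1,\dots,n\}$.
2. **Thin.** For $w=1,2,4,\dots,2^{n-1}$ in turn, process each class of weight $w$. While the class has more than $K$ members, draw a uniformly random group of $4r$ of them. Toss a fair coin for each of the $2r$ members of least leverage in the group, and either delete that member or double its weight.

The output is a weight $w_S$ for each $k$-set, with $w_S=0$ for sets that do not survive. The sampler uses neither $f$ nor $\rho$.

For $\Gamma\ge1$, call a nonnegative function $h$ on $k$-sets *$\Gamma$-regular* if there is a real $\rho$ such that, for all $S,S_1,\dots,S_q$ with $q<4r$,

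$$
(\mu_S-\rho)^2\le\sum_l(\mu_{S_l}-\rho)^2\quad\Longrightarrow\quad h(S)\le\Gamma\sum_lh(S_l). \tag{4}
$$

**Theorem 2.** *Let $0<\epsilon\le1$ and $K=\lceil24rn^2\Gamma/\epsilon^2\rceil$. Let $h$ be $\Gamma$-regular, and let $\phi$ be any vector-valued function with $\|\phi(S)\|_2\le h(S)$. Then $\sum_Sw_S\phi(S)$ is unbiased for $\sum_S\phi(S)$, and*

$$
\mathbb E\Big\|\sum_S(w_S-1)\phi(S)\Big\|_2^2\le\epsilon^2\Big(\sum_Sh(S)\Big)^2.
$$

*In expectation, the sampler returns $O(\Gamma mn^3/\epsilon^2)$ neurons and uses $O(\Gamma m^3n^4k/\epsilon^2)$ operations on rationals of polynomial length.*

*Proof.* At any stage, let $\phi(A)$ and $h(A)$ be the sums of $\phi$ and $h$ over the completions of $A$. Track $\Phi=\sum w\phi(A)$ and $X=\sum wh(A)$, summed over the current prefixes. Branching changes neither quantity. A coin toss changes $\Phi$ by $\pm w\phi(A)$ and $X$ by $\pm wh(A)$. Both are therefore martingales with boundedly many steps, which proves unbiasedness.

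Consider one group. Fewer than $2r$ leverage scores exceed $1/2$, so each prefix $A$ that receives a coin has $\tau_A\le1/2$. For every vector $y$, it follows that

$$
\langle a_A,y\rangle^2\le\sum_{A'\ne A}\langle a_{A'},y\rangle^2,
$$

with the sum taken over the group. Members of a class have the same size, and hence the same admissible suffixes $B$. Take $y=y_B$, apply (3) and (4), and sum over $B$. This gives $h(A)\le\Gamma\sum_{A'\ne A}h(A')$. Given the group, the expected squared change in $\Phi$ is thus at most

$$
w^2\sum_{A\text{ tossed}}h(A)^2\le\Gamma w^2\sum_{A\ne A'\text{ in the group}}h(A)h(A').
$$

If the class currently has $M$ members, a given pair lies in the group with probability at most $(4r/M)^2$. Averaging over groups gives the bound $\Gamma(4r/M)^2Y^2$, where $Y$ is the contribution of the class to $X$ when its processing began. Here we used that a class only loses members while it is processed. The successive values of $M$ exceed $K$ and differ by $2r$, so

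$$
\sum_M(4r/M)^2\le16r^2\Big(\frac1{K^2}+\frac1{2rK}\Big)\le\frac{12r}K.
$$

Call the processing of one weight at one stage a *round*. There are $n^2$ rounds. Let $X_t$ be the value of $X$ after $t$ rounds, and put $\eta=12r\Gamma/K$. The contributions $Y$ in round $t+1$ sum to at most $X_t$, and martingale increments are orthogonal. The conditional expected squared change of $\Phi$ in that round is therefore at most $\eta X_t^2$.

The case $\phi=h$ gives $\mathbb EX_t^2\le(1+\eta)^tX_0^2$. The total mean squared error is then at most

$$
\sum_{t<n^2}\eta(1+\eta)^tX_0^2\le(e^{\epsilon^2/2}-1)X_0^2\le\epsilon^2X_0^2.
$$

For the cost, each admissible prefix has expected weight $1$. At the end of any stage, the expected number of prefixes of weight $2^n$ is therefore at most $1$. Every other class has at most $K$ members. So the output has expected size at most $nK+1$, and each thinning step starts with $O(nkK)$ prefixes of weight below $2^n$. Each toss deletes a prefix with probability $1/2$, so a stage makes $O(nkK)$ tosses in expectation. Gaussian elimination handles a group in $O(r^3)$ operations, or $O(r^2)$ per toss. The total is $O(n^2kKr^2)$. ∎

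## 5 The Order of a Penalty

A *single-target penalty* is a function $f:(0,1)\to[0,\infty)$, not identically zero, with the following properties for some rational $\rho\in(0,1)$:

- $f(\rho)=0$, and $f$ is nonincreasing on $(0,\rho]$ and nondecreasing on $[\rho,1)$;
- $f(x)$ is bounded by a polynomial in $\log\frac1{x(1-x)}$.

The second property holds for every bounded penalty and for KL. We assume neither convexity nor continuity.

For small $t>0$, let $f^+(t)$ and $f^-(t)$ be the larger and the smaller of $f(\rho+t)$ and $f(\rho-t)$. For large integers $L$, define

$$
G_f(L)=\frac{f^+(L2^{-L})}{f^-(2^{-L})},\qquad p(f)=\limsup_{L\to\infty}\frac{\log G_f(L)}{\log L},
$$

with $G_f(L)=\infty$ when the denominator vanishes. We call $p(f)$ the *order* of $f$. For example, $|x-\rho|^p$ has order $p$.

**Motivation.** An input of size polynomial in $L$ can describe deviations of size $2^{-L}$. Section 6 shows that it can also conceal one deviation that is $L$ times larger than the others, on either side of the target. The ratio $G_f(L)$ measures how many ordinary neurons the concealed one outweighs.

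**Theorem 3.** *Let $f$ be a single-target penalty of finite order that can be evaluated at rational points to relative error $\epsilon$ in polynomial time. Then $J_f$ has an FPRAS. For every fixed $p>p(f)$, it can be run with $m^{p/2+3}\operatorname{poly}(n,b,\log m)/\epsilon^2$ arithmetic operations and evaluations of $f$.*

*Proof.* Let $Q$ be $m2^{bk}$ times the denominator of $\rho$. Both $\rho$ and every $\mu_S$ are multiples of $1/Q$. Hence every $f(\mu_S)$ is at most some $F=\operatorname{polylog}Q$.

Choose $L_0\ge4$ so that $L2^{-L}<\min(\rho,1-\rho)$ and $G_f(L)\le(L/2)^p$ for all $L\ge L_0$. Then $c_0:=f^-(2^{-L_0})$ is positive. For $0<t\le2^{-L_0}$, put $L=\lceil\log_2(1/t)\rceil$ and $t^*=Lt/2\ge2t$. Since $2^{-L}\le t$ and $t^*\le L2^{-L}$, monotonicity gives

$$
f^+(t^*)\le(t^*/t)^pf^-(t). \tag{5}
$$

We verify (4) for $h(S)=f(\mu_S)$. Let $S'$ be the set among $S_1,\dots,S_q$ whose mean is farthest from $\rho$, at distance $t_0$. Then $|\mu_S-\rho|\le\lambda t_0$ with $\lambda=2\sqrt r$. If $t_0=0$, then $h(S)=0$. If $t_0>2^{-L_0}$, then $h(S)\le(F/c_0)h(S')$.

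Otherwise $1/Q\le t_0\le2^{-L_0}$. Iterate $t_{s+1}=t_s^*$ until either $t_s\ge\lambda t_0$ or $t_s>2^{-L_0}$. Each step multiplies by at most $\log_2Q$, so $t_s/t_0\le\lambda\log_2Q$. Chaining (5) gives

$$
f^+(t_s)\le(\lambda\log_2Q)^p\,h(S').
$$

Under the first stopping condition, $h(S)\le f^+(t_s)$. Under the second, $h(S)\le(F/c_0)f^+(t_s)$. Thus $h$ is $\Gamma$-regular with

$$
\Gamma=(2\sqrt r\log_2Q)^p\max(1,F/c_0).
$$

Apply Theorem 2 with $\phi=h$ and accuracy $\epsilon/12$, and evaluate $f$ on the sample to relative error $\epsilon/3$. Chebyshev's inequality bounds the failure probability by $1/16$. Aborting after sixteen times the expected cost adds at most another $1/16$. ∎

## 6 Hiding a Neuron

Throughout this section $n=2N$ and $k=N$, so $H\le4^N$. Let $x_S\in\{0,1\}^N$ be the indicator of $S\cap[N]$. Every point of the cube arises in this way. A *subcube* is obtained by fixing some coordinates. We first show that positive activations can reproduce any signed combination of subcubes as a small perturbation of the target.

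**Lemma 1.** *Fix a real $\rho\in(0,1)$. Let $N$ be large and $L\ge N^3$. Let $T$ be a rational combination of $R\le4^N$ subcube indicators, with coefficients of total absolute value at most $W=16^N$. From $T$ and the first $L+5$ bits of $\rho$, one can compute in polynomial time a matrix $Z\in(0,1)^{m\times2N}$, with $m=O(RN)$ and $b=O(L)$, such that*

$$
|\mu_S-\rho-2^{-L}T(x_S)|\le2^{-L}/8\quad\text{for every }S.
$$

*Proof.* Replace $\rho$ by its truncation, at a cost of $2^{-L}/32$. The complement of a subcube is a disjoint union of at most $N$ subcubes. We can therefore write $T=-c_0+\sum_{l=1}^{R'}c_l\mathbf 1_{C_l}$, where $R'\le RN$, all coefficients lie in $[0,W]$, and $\sum_{l\ge1}c_l\le NW$.

Put $\eta=1/(32NW)$ and $m=\lceil2RN/(1-\rho)\rceil$. Suppose $C_l$ fixes the coordinates in $I_0$ to $0$ and those in $I_1$ to $1$. Form the row that is $0$ on $I_0$, $1$ on $I_1$, and $\eta$ elsewhere. Its product over $S$ is

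$$
\eta^{k-|I_1|}\big(\mathbf 1_{C_l}(x_S)+e_S\big),\qquad0\le e_S\le\eta.
$$

Multiply this row by $(m2^{-L}c_l\eta^{|I_1|-k})^{1/k}$. The multiplier is at most $1$, because $mW\eta^{-k}=2^{O(N^2)}$. Together these rows contribute $2^{-L}\sum_lc_l\mathbf 1_{C_l}(x_S)$ to $\mu_S$, with error at most $2^{-L}/32$.

Make each of the other $m-R'$ rows constant, with $k$-fold product $(\rho-2^{-L}c_0)m/(m-R')$. This value is positive and at most $2\rho/(1+\rho)<1$.

Finally, move every entry by at most $2^{1-b}$ to a multiple of $2^{-b}$ in $(0,1)$, where $b=L+\lceil\log_2N\rceil+5$. Each mean changes by at most $k2^{1-b}\le2^{-L}/16$. The three errors sum to $2^{-L}/8$. ∎

A sigmoid encoder realizes any such matrix on $m$ linearly independent inputs, so these are instances of the SCA itself.

For the next lemma we may assume that $f^+(t)>0$ for all small $t$. If instead $f$ vanishes near $\rho$, move $\rho$ to an endpoint of the zero interval of $f$ that lies in $(0,1)$. Then $f^+(t)>0=f^-(t)$ for small $t$, and the order remains infinite. The arguments below use neither the rationality of $\rho$ nor the value $f(\rho)$.

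**Lemma 2.** *Let $N$ be large, $N^3\le L\le2^N$, and $G_f(L)>4^{N+1}$. Let $P$ be a rational combination of $R\le2^N$ subcube indicators, with coefficients of absolute value at most $2^N$. Given $O(L)$ bits depending only on $f$ and $L$, one can build in polynomial time an input with $m=O(RN)$ and $b=O(L)$ that has the following property. Comparing a factor-2 estimate of $J_f$ with a threshold depending only on $f$ and $L$ distinguishes*

$$
\text{(i) }\ |P(x)|\le\frac1{4L+8}\text{ for all }x\qquad\text{from}\qquad\text{(ii) }\ P(x)=1\text{ for some }x.
$$

*Proof.* Choose signs $\sigma_0,\sigma_1$ so that $f_0=f(\rho+\sigma_02^{-L})$ is the denominator of $G_f(L)$ and $f_1=f(\rho+\sigma_1L2^{-L})$ is its numerator. Apply Lemma 1 to

$$
T=\sigma_0/2+\sigma_1(L+2)P.
$$

In case (i), $\sigma_0T\in[1/4,3/4]$ everywhere. Every mean then lies strictly between $\rho$ and $\rho+\sigma_02^{-L}$, so $J_f\le f_0$. In case (ii), some $S$ has $\sigma_1(\mu_S-\rho)\ge L2^{-L}$, so $J_f\ge f_1/H>4f_0$. The threshold $2f_0$ separates the estimates. ∎

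**Theorem 4.** *Let $f$ be a single-target penalty.*

*(a) Under the circuit form of ETH, if $p(f)=\infty$, then no randomized polynomial-time algorithm approximates $J_f$ within a factor of 2.*

*(b) Under the circuit form of Gap-ETH, there are constants $\kappa,p_0>0$, independent of $f$, such that if $p_0\le p(f)<\infty$, then no randomized algorithm approximates $J_f$ within a factor of 2 in time $O((mnb)^{\kappa p(f)})$.*

*Proof.* In both parts we construct small circuits for infinitely many $N$. We hard-wire the advice from Lemma 2. We also hard-wire its threshold, rounded down to the nearest number that the estimator could output within its time bound. Repeating the computation $\operatorname{poly}(N)$ times and taking the majority lets us fix one random string that works for all formulas with $N$ variables.

(a) Fix a small $\xi>0$. Choose $\beta>0$ so that there are at most $2^{\xi N}$ multilinear monomials of degree at most $7\beta N$. For a constant $\alpha\le\beta$ chosen below, put $M=cN$, $s=\lceil\alpha N\rceil$ and $d=\lceil\beta N\rceil$. With $\mathsf T_d$ the Chebyshev polynomial, define

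$$
\pi(v)=\prod_{j=1}^s\Big(1-\frac vj\Big)\cdot\frac{\mathsf T_d\big(1+(s-v)/M\big)}{\mathsf T_d(1+s/M)}.
$$

Then $\pi(0)=1$, and $\pi$ vanishes at $1,\dots,s$. For integers $s<v\le M$, the first factor has absolute value $\binom{v-1}s\le(eM/s)^s$. Also $|\mathsf T_d|\le1$ on $[0,1]$, and $\mathsf T_d(1+y)\ge\frac12(1+\sqrt{2y})^d$ for $y\ge0$. Hence

$$
\ln|\pi(v)|\le N\Big[\alpha\ln(ec/\alpha)-\beta\ln\big(1+\sqrt{2\alpha/c}\big)\Big]+O(1).
$$

The bracket is negative for small $\alpha$. So there is $\gamma\in(0,\xi]$ with $|\pi(v)|\le2^{-2\gamma N}$ for all integers $1\le v\le M$, once $N$ is large.

Given a formula, let $v(x)$ count the clauses violated by $x$, and put $P(x)=\pi(v(x))$. On the cube, $P$ is a multilinear polynomial of degree at most $3(s+d)\le7\beta N$. Each of its $R\le2^{\xi N}$ monomials is a subcube indicator. Möbius inversion computes the coefficients in time $\operatorname{poly}(R,N)$. Since $|P|\le1$, it also bounds them by $2^N$.

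Because $p(f)=\infty$, infinitely many $L$ satisfy $G_f(L)\ge L^{3/\gamma}$. For each large such $L$, take $N=\lceil\gamma^{-1}\log_2L\rceil$. Then

$$
N^3\le L\le2^{\xi N},\qquad G_f(L)>8^{N-1}\ge4^{N+1},\qquad2^{-2\gamma N}\le L^{-2}\le\frac1{4L+8}.
$$

Lemma 2 now decides satisfiability. A polynomial-time estimator gives circuits of size $2^{O(\xi N)}$, where the constant in the exponent does not depend on $\xi$. Small $\xi$ contradicts the hypothesis.

(b) Write $p=p(f)$. Infinitely many $L$ satisfy $G_f(L)\ge L^{p/2}$. For each large such $L$, take $N=\lfloor(p/5)\log_2L\rfloor$, so that $G_f(L)>4^{N+1}$ and $L\ge N^3$.

Put $g=24(L+2)$ and $s=\lceil\theta^{-1}\ln g\rceil$. Form $Ng$ independent conjunctions, each of $s$ independently sampled clauses. Let $P(x)$ be the fraction of these conjunctions that $x$ satisfies. A satisfying assignment has $P=1$.

If every assignment violates a $\theta$ fraction of the clauses, a fixed $x$ satisfies at most $N$ conjunctions in expectation. By the Chernoff bound, it satisfies $6N$ or more with probability at most $2^{-6N}$. With high probability, therefore, $P\le6/g=1/(4L+8)$ everywhere.

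Each conjunction is a disjoint union of at most $8^s$ subcubes. Thus $R\le Ng8^s=L^{O(1)}$, with an exponent depending only on $\theta$. For large $p_0$ we have $R,L\le2^N$, and Lemma 2 applies. The assumed estimator gives circuits of size $L^{O(1+\kappa p)}$. The hypothesis requires size $2^{\delta N}=\Omega(L^{\delta p/5})$. These bounds conflict when $\kappa$ is small and $p_0$ is large. ∎

Theorems 3 and 4 give the second classification. **Under the circuit form of ETH, an efficiently computable single-target penalty has an FPRAS if and only if its order is finite.**

## 7 Common Penalties

Table 1 specializes the results. Whenever $\Gamma$ is listed, Theorem 2 gives a sample of $O(\Gamma mn^3/\epsilon^2)$ neurons.

| Penalty, with $u=x-\rho$ | Order | Relative approximation |
|---|---|---|
| $\lvert u\rvert^p$, $0<p\le2$ | $p$ | $\Gamma=1$ |
| $\mathbf 1[u\ne0]$ | $0$ | $\Gamma=1$ |
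| Bernoulli KL | $2$ | $\Gamma=12\ln(m2^{bk})$ |
| $\lvert u\rvert^p$, $p>2$ | $p$ | $\Gamma=(4r)^{p/2-1}$ |
| $u_+^p$ | $\infty$ | NP-hard |
| $u_+^p+(-u)_+^q$, $p\ne q$ | $\infty$ | NP-hard |

**Table 1:** Orders and regularity constants. All exponents are positive.

### 7.1 Two-Sided Penalties

Suppose $g\ge0$ is a nondecreasing function of $|u|$, that $g(0)=0$, and that $g(u)/u^2$ is nonincreasing in $|u|$. If $u^2\le U^2=\sum_lu_l^2$ with $U>0$, then

$$
g(u)\le g(U)=\sum_lu_l^2\,\frac{g(U)}{U^2}\le\sum_lg(u_l).
$$

So $g$ is 1-regular, which proves the first two rows. Hölder's inequality proves the fourth.

The KL penalty equals $\rho\psi(u/\rho)+(1-\rho)\psi(-u/(1-\rho))$, where

$$
\psi(v)=v-\ln(1+v)=\int_0^v\frac{s\,ds}{1+s}.
$$

Put $\chi(v)=v^2/(1+|v|)$ and $Q_0=m2^{bk}$. The integral gives $\psi\ge\chi/2$ for all $v>-1$, and $\psi\le\frac32\chi$ for $v\ge-1/2$. At the remaining arguments that occur, $\chi\ge1/6$ and $1+v\ge1/Q_0$, so $\psi\le6\chi\ln Q_0$. The KL penalty therefore lies between $g/2$ and $6g\ln Q_0$, where

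$$
g(u)=\frac{u^2}{\rho+|u|}+\frac{u^2}{1-\rho+|u|}.
$$

This $g$ is 1-regular, which proves the third row. The bound does not depend on $\rho$, so it covers arbitrarily small targets.

### 7.2 Gradients

Consider sigmoid neurons with the KL penalty. Let $\phi(S)$ be the gradient of $f(\mu_S)$ with respect to all $mn$ pre-activations, and write $o_j=\prod_{i\in S}z_{ji}$. We have $f'(\mu)=(\mu-\rho)/(\mu(1-\mu))$, and $1-z_{ji}\le1-o_j$ for $i\in S$. By concavity of $o(1-o)$,

$$
\|\phi(S)\|_2\le\frac{|f'(\mu_S)|}m\sum_j\sum_{i\in S}o_j(1-z_{ji})\le k\,|\mu_S-\rho|.
$$

Theorem 2 applies with $\Gamma=1$. It gives an unbiased gradient of $J_f$ with root mean squared error at most $\epsilon kH^{-1}\sum_S|\mu_S-\rho|$. The sampling noise thus vanishes as the layer approaches its target.

### 7.3 One-Sided Penalties

Let $v(x)$ count the violated clauses of a 3-CNF formula with $M$ distinct clauses. Apply Lemma 1 to $T=1/2-v$ with $L=N^3$. This is an ordinary polynomial-time reduction. A satisfying assignment gives a neuron with $\mu_S-\rho\ge\frac382^{-L}$. Every other assignment gives $-M2^{-L}\le\mu_S-\rho<0$.

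For $f=u_+^p$, the sparsity term is therefore positive exactly when the formula is satisfiable. Approximation within any factor is NP-hard.

For $f=u_+^p+(-u)_+^q$ with $q>p$, satisfiable formulas give $J_f\ge4^{-N}(3/8)^p2^{-pL}$. Unsatisfiable formulas give $J_f\le M^q2^{-qL}$. The ratio is $2^{\Omega(N^3)}$. For $q<p$, replace $T$ by $-T$. This proves the last two rows.

## 8 Conclusion

Under the stated hypotheses, the polynomial restriction in the SCA is necessary for high precision. For relative accuracy, the affordable single-target penalties are exactly those of finite order. They include KL, and they exclude penalties that vanish at different powers on the two sides of the target.

These results concern the regime in which $k$ grows. For the values $k\le4$ used in [1], enumerating the layer is cheaper than our worst-case bounds, and we report no experiments. We leave open the sharp constant in the exponent, the classification of penalties with several targets, and whether the KL penalty can be approximated in time nearly linear in $m$.
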